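# Minimax Rates for Multiplicative Frontier Estimation When the Conditional Variance Vanishes at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins-Filho, Torrent and Ziegelmann (2013) use local exponential smoothing to keep the estimated conditional variance positive in a multiplicative frontier model. They obtain rates close to $n^{-2/5}$ when inputs stay in a compact subset of $(0,\infty)$. We determine what is possible when the variance can vanish at the origin. There is one input, with density bounded above and below on $(0,1]$. Efficiency $R$ has constant conditional mean and variance, and $P(R\ge 1-t)\ge ct^\alpha$. The conditional variance of output has a bounded second derivative and is at least a multiple of $x^\kappa$, where $\kappa=1$ or $\kappa\ge2$. When $\kappa$, $\alpha$ and the constants of the model are known, and under mild restrictions on those constants, the minimax rate for mean efficiency and for the frontier at any fixed input is
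$$\max\left\{(n\ln^4n)^{-2/(5+\kappa\alpha)},\ n^{-1/(2+\alpha)}\right\}.$$
If the lower bound on the variance is weakened to positivity, no estimator is guaranteed any polynomial rate. We also show that the local exponential frontier estimator is inconsistent for every power frontier when inputs are uniform on $(0,1]$ and independent of efficiency.

*Keywords:* nonparametric frontier models, local exponential smoothing, minimax lower bounds.

## 1. Introduction

Since Farrell (1957), the efficiency of a production unit has been measured against the best performance that the technology allows. This benchmark is unobserved, so the accuracy of efficiency scores depends on that of an estimated frontier. A basic axiom of production theory is that no output is obtained without inputs, which places the frontier at zero when inputs are zero. In the model studied here, this feature has a large statistical cost.

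The econometric problem is to recover a frontier $\rho$ from observed inputs and outputs $(X_i,Y_i)$. Martins-Filho and Yao (2007) proposed the model
$$Y_i=\rho(X_i)R_i,\qquad \rho(x)=\frac{\sigma(x)}{\sigma_R},\qquad i=1,\dots,n. \tag{1}$$
The efficiency $R_i\in[0,1]$ satisfies $E(R_i|X_i)=\mu_R$ and $V(R_i|X_i)=\sigma_R^2$, but need not be independent of $X_i$. They estimate $\sigma^2(x)=V(Y_i|X_i=x)$ by local linear regression of squared residuals. They then anchor the frontier by estimating $1/\sigma_R$ with $\max_i Y_i/\hat\sigma(X_i)$.

This variance estimate can be negative, and Martins-Filho, Torrent and Ziegelmann (2013), henceforth MTZ, replace it with the local exponential estimator of Ziegelmann (2002). Suppose that all inputs lie in a compact set $G\subset(0,\infty)$ and that $1-\max_iR_i=O_p(n^{-2/5})$. Their Theorem 3 then gives rates arbitrarily close to $(\ln n/n)^{2/5}$.

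On such a set $\sigma^2$ is bounded away from zero, so any uniformly consistent estimator is positive with probability tending to one. Negativity is an asymptotic problem only when $\sigma^2$ approaches zero. The model of MTZ allows this, since its only lower bound is $\sigma^2=\exp(f)>0$. We ask how far their results can be extended to that case, by their estimator or any other. We consider one input on $(0,1]$ with density bounded above and below, and we keep their bound on the second derivative of $\sigma^2$. We obtain three results.

First, suppose that $\sigma^2(x)$ is at least a multiple of $x^\kappa$, with $\kappa=1$ or $\kappa\ge2$, and that $P(R_i\ge1-t)$ is at least a multiple of $t^\alpha$. Under mild restrictions on the constants, no estimator of $\rho(x)$, $\mu_R$ or $\sigma_R$ converges uniformly faster than
$$r_n=\begin{cases}(n\ln^4n)^{-2/(5+\kappa\alpha)}&\text{if }\kappa\ge2,\text{ or if }\kappa=1\text{ and }\alpha<1\quad\text{(Case I)},\\ n^{-1/(2+\alpha)}&\text{if }\kappa=1\text{ and }\alpha\ge1\quad\text{(Case II)}.\end{cases}\tag{2}$$
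This is polynomially slower than both the smoothing rate $n^{-2/5}$ and the anchoring rate $n^{-1/\alpha}$, and it applies however far $x$ is from the origin. The value $\kappa=2$ accommodates constant returns to scale, and $\alpha=5/2$ yields the condition on $\max_iR_i$ stated above. For these values the exponent falls from $2/5$ to $1/5$.

Second, an estimator that uses $\kappa$, $\alpha$ and the constants of the model attains $r_n$, including its logarithmic factor.

Third, the MTZ estimator is inconsistent for every power frontier when inputs are uniform on $(0,1]$ and independent of efficiency.

Later work on frontier estimation by regression has added additivity, shape constraints and robustness (Wang et al. (2020), Fang et al. (2022)). Minimax rates are known for regression with one-sided errors that reach the boundary at every input level (Hall and Van Keilegom (2009), Jirak et al. (2014)). Model (1) does not impose that condition, whose economic content is discussed by Ben-Moshe and Genesove (2025). Minimax results for variance functions (Wang et al. (2008), Shen et al. (2020)) concern absolute error, whereas anchoring depends on relative error. Rates that depend on how close a function is to zero appear in Ray and Schmidt-Hieber (2016), and our trade-off resembles that of identification at infinity (Andrews and Schafgans (1998)). To our knowledge, the rate (2) has not appeared in this literature.

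Our treatment of the logarithmic factor builds on the moment matching and polynomial approximation methods of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The closest work is Carpentier et al. (2021), who estimate the smallest of many Gaussian means by inverting tests based on Chebyshev polynomials. We use that idea. For Hölder classes, however, polynomial estimators with a single bandwidth have left logarithmic gaps between upper and lower bounds (see Han et al. (2020)). We close the corresponding gap in our problem by combining many bandwidths and discarding products whose total resolution is too high. Truncations of this type go back to Smolyak (1963), and Kerkyacharian and Picard (1996) use a related device for a cubic functional.

The remainder of the paper has four sections. Section 2 lists the assumptions and defines the estimator. Section 3 gives the lower and upper bounds, Section 4 contains the example, and Section 5 concludes.

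## 2. Statistical Model and Estimation Procedure

We first describe the class of data generating processes. All constants below are positive and finite.

**Assumption A1.** 1. The pairs $(X_i,R_i)$ are independent and identically distributed. 2. $X_i$ takes values in $(0,1]$, where its density satisfies $\underline B_g\le g_X\le\bar B_g$, with $\underline B_g\le1\le\bar B_g$.

**Assumption A2.** 1. $Y_i=\sigma(X_i)R_i/\sigma_R$ with $R_i\in[0,1]$. 2. $E(R_i|X_i)=\mu_R$ and $V(R_i|X_i)=\sigma_R^2$, with $\sigma_R\ge\underline B_R$. 3. $\sigma^2$ is twice differentiable, with $\sigma^2\le\bar B$ and $|(\sigma^2)''|\le\bar B$.

**Assumption A3.** $\sigma^2(x)\ge\underline Bx^\kappa$ on $(0,1]$, where $\kappa=1$ or $\kappa\ge2$.

**Assumption A4.** $P(R_i\ge1-t)\ge c_Rt^\alpha$ for all $t\in(0,1]$, where $\alpha>0$.

We denote this class by $\mathcal P(\kappa,\alpha)$. Assumptions A1 and A2 follow MTZ, and A3 makes their positivity requirement quantitative. Assumption A4 is an anchoring condition, and implies that $1-\max_iR_i=O_p(n^{-1/\alpha})$.

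Other values of $\kappa$ give no new vanishing cases. If $\kappa<1$, the boundedness of $(\sigma^2)'$ forces $\inf\sigma^2>0$. If $1<\kappa<2$, concavity of $\sigma^2(x)-\bar Bx^2/2$ gives $\sigma^2(x)\ge(x/x_1)(\underline Bx_1^\kappa-\bar Bx_1^2/2)$ for $x\le x_1$. Taking $x_1$ small shows that A3 then holds with $\kappa=1$ and a different constant.

To define the estimator, put
$$q(x)=E(Y_i^2|X_i=x),\qquad\lambda=1/E(R_i^2),\qquad\bar\lambda=\underline B_R^{-2}.$$
Then $1\le\lambda\le\bar\lambda$, and $q/\sigma^2$ is a constant in $[1,\bar\lambda]$. Moreover,
$$\rho^2=\lambda q,\qquad Y_i^2/q(X_i)=\lambda R_i^2.$$

Let $w=r_n\ln^2n$ in Case I and $w=r_n$ in Case II. Let $a_0$ be the largest power of $1/2$ not exceeding $c_Rr_n^\alpha/(2\bar B_g)$. Put $a_k=2^ka_0$ and $w_k=2^{-k/10}w$. The *blocks* $I_k=(a_k,2a_k]$ with $a_k\le1/2$ partition $(a_0,1]$. We divide $I_k$ into
$$N_k=\left\lceil a_k(w_ka_k^\kappa)^{-1/2}\right\rceil$$
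*cells* of equal length $\ell_k=a_k/N_k$.

For an interval $J$ and a response $V$, compute the point of means $(\bar X,\bar V)$ in the left third of $J$ and in the right third. Let $\mathcal L_J[V]$ be the line through these two points, and set it to zero if either third is empty. This is the grouping estimator of Bartlett (1949).

Finally, take from the data three disjoint samples $\chi_1,\chi_2,\chi_3$ whose sizes are independent Poisson variables with mean $n/4$. The procedure has three stages.

In the first stage, set $\tilde q=\mathcal L_J[Y^2]$ on each cell $J$, using $\chi_1$. If the three sample sizes add to more than $n$, or if $\tilde q$ is not positive, we report arbitrary positive values. Both events have vanishing probability.

In the second stage, compute $U_i=Y_i^2/\tilde q(X_i)$ for the units of $\chi_2$ with $X_i>a_0$. Let $\tilde\lambda_k=\max\{U_i:X_i\in I_k\}$, where an empty maximum is zero. In Case II we stop here and put
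$$\hat\lambda=\max\{1,\max_k\tilde\lambda_k\}.\tag{3}$$

The third stage, used in Case I, tests whether $\lambda\le u$ for $u\in[0,\bar\lambda]$. It depends on a constant $H$ and on integers $d$ and $M$, which are specified in Section 3. Put $b_k=\bar\lambda Hw_k$ and, for $x\in I_k$,
$$\psi=\psi(x,y;u)=1+\frac{y^2-uq(x)}{4b_k\tilde q(x)}.\tag{4}$$
Let $T_d(s)=2^{d-1}\prod_{l=1}^d(s-\zeta_l)$ be the Chebyshev polynomial of degree $d$. It is bounded by one on $[-1,1]$ and grows rapidly beyond one. A large value of $T_d(\psi)$ therefore reveals a unit with $y^2>uq(x)$.

To estimate $T_d(\psi)$, assign each unit of $\chi_3$ independently and uniformly to one of $d$ subsamples. Divide the cell containing $x$ into $2^j$ equal intervals, and let $J_j(x)$ be the one containing $x$. From subsample $l$ compute
$$\hat q_{l,j}(x)=\tilde q(x)+\mathcal L_{J_j(x)}[Y^2-\tilde q(X)](x),\qquad j=0,\dots,M,$$
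and put $\hat q_{l,-1}=\tilde q$. Let $\hat\psi_l(z)$ be (4) with $q(x)$ replaced by
$$\tilde q(x)+\sum_{j=0}^Mz^j\big(\hat q_{l,j}(x)-\hat q_{l,j-1}(x)\big).$$
Define $\hat T(x,y;u)$ as the sum of the coefficients of $z^0,\dots,z^M$ in the polynomial
$$F(z)=2^{d-1}\prod_{l=1}^d\big(\hat\psi_l(z)-\zeta_l\big).\tag{5}$$
The test statistic for block $k$ is
$$S_k(u)=\frac4{na_k}\sum_{i\in\chi_2}\hat T(X_i,Y_i;u)\,1\{X_i\in I_k,\ |U_i-u|\le3b_k\}.$$
Let $\lambda_k^*$ be the largest integer multiple $u$ of $r_n$ in $[0,\bar\lambda]$ with $S_k(u)>3\bar B_g$, or zero if there is none. In Case I we put
$$\hat\lambda=\max\Big\{1,\ \max_k(\tilde\lambda_k-b_k),\ \max_k\lambda_k^*\Big\}.\tag{6}$$

In both cases the frontier estimator is $\hat\rho=(\hat\lambda\tilde q)^{1/2}$. We take $\hat\mu_R$ and $\hat\sigma_R$ to be the sample mean and standard deviation of $Y_i/\hat\rho(X_i)$ among the units with $X_i>1/2$.

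## 3. Asymptotic Characterization of the Minimax Rate

We begin with the lower bound, which covers all estimators, including randomized ones. All proofs are in Appendix 2.

**Theorem 1.** *Let $\kappa=1$ or $\kappa\ge2$, and let $\alpha>0$. Suppose that $\underline B_R\le1/4$, $\bar B\ge4\kappa^2\underline B$ and $c_R\le1/48$. Let $\tau$ denote $\mu_R$, $\sigma_R$, or $\rho(x)$ for a fixed $x\in(0,1]$. There is $c>0$ such that:*

*a)* $\displaystyle\liminf_{n\to\infty}\ \inf_{\hat\tau_n}\ \sup_{P\in\mathcal P(\kappa,\alpha)}P(|\hat\tau_n-\tau|\ge cr_n)\ge1/3.$

*b) In Case I, for every sequence of estimators $\hat\tau_n$ there is a single $P\in\mathcal P(\kappa,\alpha)$ with*
$$\limsup_{n\to\infty}P(|\hat\tau_n-\tau|\ge cr_n)\ge1/2.$$
*Under this $P$, inputs are uniform and $(X_i,R_i)$ has a density.*

*c) Parts a) and b) also hold, with the same $r_n$, for the members of $\mathcal P(\kappa,\alpha+1)$ under which the density of $(X_i,R_i)$ is bounded by an absolute constant.*

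The exponents have a simple explanation. Assumption A4 guarantees a share of order $t^\alpha$ of units within $t$ of full efficiency. All of them may be small, with inputs of order $a=t^\alpha$. At such inputs, a relative change of size $t$ in $\sigma^2$ fits into an interval of length $(ta^\kappa)^{1/2}$. The change cannot be detected if $n(ta^\kappa)^{1/2}t^2$ is small, which gives the exponent in Case I. In Case II this interval is longer than $a$, and the relevant quantity is $nat^2$.

The proof shows that the frontiers in the lower bound can be taken increasing when $\kappa=2$, and increasing and concave when $\kappa=1$. It does use dependence between inputs and the upper tail of efficiency. Theorem 1 therefore makes no claim about the smaller model in which $R_i$ and $X_i$ are independent.

The results of MTZ concern a fixed process, so part b) provides the direct comparison. Since $\kappa$ can be arbitrarily large, it has the following consequence.

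**Corollary 1.** *Let $\alpha,\epsilon>0$ and $x\in(0,1)$, and let $\hat\tau_n$ be any sequence of estimators. There is a fixed process with uniform inputs on $(0,1]$ for which $1-\max_iR_i=O_p(n^{-1/\alpha})$ but $\hat\tau_n-\rho(x)$ is not $O_p(n^{-\epsilon})$. It satisfies Assumptions A1 and A2 of MTZ for every compact $G\subset(0,1)$.*

We now show that Theorem 1 is sharp. The first lemma controls the relative error of the first stage. Let
$$\mathcal E_H=\{|q/\tilde q-1|\le Hw_k\text{ on }I_k\text{ for all }k\}.$$

**Lemma 1.** *Assume A1–A4, and take infima over $\mathcal P(\kappa,\alpha)$.*

*a) In Case I there is $H$ such that $\inf_PP(\mathcal E_H)\to1$. There is also $\varepsilon\in(0,1)$ such that $w\le n^{-\varepsilon}$ and $\min_kN_k\ge n^\varepsilon$ for large $n$.*

*b) In Case II, $\lim_{H\to\infty}\liminf_n\inf_PP(\mathcal E_H)=1$.*

In Case I we fix such $H$ and $\varepsilon$. The next lemma bounds the bias and second moment of the polynomial statistic.

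**Lemma 2.** *Assume A1–A4 and Case I, let $n$ be large, and condition on a sample $\chi_1$ for which $\mathcal E_H$ holds. There is a constant $C_1\ge e$, depending only on the class, with the following property. If $1\le d\le\ln n$, $2^M\le1/w$, $x\in I_k$, $u\in[0,\bar\lambda]$ and $|y^2/\tilde q(x)-u|\le3b_k$, then*
$$|E\hat T(x,y;u)-T_d(\psi)|\le C_1^d2^{-M},\qquad E\hat T(x,y;u)^2\le C_1^d4^M.$$

The factor $4^M$ is not raised to the power $d$, which is the purpose of truncating (5). We can therefore take both $M$ and $d$ of order $\ln n$:
$$M=\lfloor(\varepsilon/4)\log_2n\rfloor,\qquad d=\lfloor M\ln2/\ln C_1\rfloor.\tag{7}$$

**Theorem 2.** *Assume A1–A4, and let $G$ be a compact subset of $(0,1]$. Uniformly over $\mathcal P(\kappa,\alpha)$,*
$$\sup_{x\in G}|\hat\rho(x)-\rho(x)|+|\hat\mu_R-\mu_R|+|\hat\sigma_R-\sigma_R|=O_p(r_n).$$
*If (3) is used in Case I in place of (6), the bound holds with $r_n\ln^2n$.*

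Under the restrictions of Theorem 1, $r_n$ is thus the minimax rate. Table 1 in Appendix 1 lists some values. The third stage is a theoretical device that establishes the exact logarithmic factor, and the trimmed maximum (3) already attains the optimal power of $n$. Unlike the MTZ estimator, neither version is smooth or required to envelop the data.

## 4. An Example – The Case of a Power Frontier through the Origin

We now examine the MTZ estimator itself. Let $K$ be a Lipschitz symmetric density supported on $[-1,1]$. For a bandwidth $h$, let $e_i$ be the squared residuals from the local linear regression of $Y_i$ on $X_i$. Put $\hat\sigma_e^2(x;h)=\exp(\hat\theta_1)$, where $(\hat\theta_1,\hat\theta_2)$ minimizes
$$\sum_{i=1}^n\big(e_i-\exp(\theta_1+\theta_2(X_i-x))\big)^2K\Big(\frac{X_i-x}h\Big).$$
Their estimators are
$$s_R=\Big(\max_i\frac{Y_i}{\hat\sigma_e(X_i;g_n)}\Big)^{-1},\qquad\hat\rho_e(x)=\frac{\hat\sigma_e(x;h_n)}{s_R}.$$
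Any convention may be used at points where no minimizer exists.

**Theorem 3.** *In model (1), let $X_i$ be uniform on $(0,1]$, and let $\sigma^2(x)=x^\kappa$ for any $\kappa>0$. Let $R_i$ be independent of $X_i$ and nondegenerate, with upper endpoint one. Suppose that $h_n,g_n\to0$ and $nh_n,ng_n\to\infty$.*

*a) There is $\eta>0$ such that $P(\hat\rho_e(x)\ge(1+\eta)\rho(x))\to1$ for every $x\in(0,1)$.*

*b) If $\kappa=2$, the local linear variance estimator with bandwidth $g_n$ is negative at some $X_i$ with probability tending to one.*

Under constant returns to scale, part b) confirms the difficulty that motivates MTZ. Part a) shows that exponential smoothing corrects the sign but leaves the frontier estimator inconsistent.

The cause is visible in their bias formula. For $\sigma^2(x)=x^\kappa$, it gives a relative bias of $-\kappa\sigma_K^2g_n^2/(2x^2)$, where $\sigma_K^2=\int s^2K(s)ds$. This is negative and does not vanish at inputs of order $g_n$. The maximum in $s_R$ then transmits the error to the whole frontier. The constant $\eta$ may be numerically small. Still, the example shows that Theorem 3 of MTZ requires the proviso that all inputs lie in $G$.

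In this example one could discard all units below a fixed size, because independence guarantees nearly efficient units among the rest. The moment restrictions in A2 give no such guarantee, and Theorem 1 measures the resulting loss.

## 5. Summary and Conclusions

We have found the minimax rate for the one-input multiplicative frontier model under A1–A4, which allow the conditional variance to vanish at the origin. The level of the frontier may be determined by small units, whose variance is hard to estimate in relative terms. This slows convergence at every input level, and no modification of the variance estimator can remove the loss. We have not treated several inputs or adaptation to unknown $\kappa$ and $\alpha$.

## Appendix 1: Table

**Table 1.** Minimax rates, with $\tilde n=n\ln^4n$

| $\kappa$ | Example of frontier | $\alpha=1/2$ | $\alpha=1$ | $\alpha=5/2$ |
|---|---|---|---|---|
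| 1 | $\sqrt x$ | $\tilde n^{-4/11}$ | $n^{-1/3}$ | $n^{-2/9}$ |
| 2 | $x$ | $\tilde n^{-1/3}$ | $\tilde n^{-2/7}$ | $\tilde n^{-1/5}$ |
| 4 | $x^2$ | $\tilde n^{-2/7}$ | $\tilde n^{-2/9}$ | $\tilde n^{-2/15}$ |

## Appendix 2: Proofs

Throughout, $n$ is large and $r=r_n$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Except in the proof of Theorem 3, they depend only on the class and on the fixed $x$ or $G$. Notation introduced within a proof is local to it.

### Proof of Theorem 1

We use Le Cam's testing inequality. Suppose that $\tau$ equals $\tau_0$ on one set of processes and $\tau_1$ on another. Let two mixtures of their sample distributions be at total variation distance $D$. Then, under some process, any given estimator errs by at least $|\tau_1-\tau_0|/2$ with probability at least $(1-D)/2$.

*Step 1: a family of processes.* Put $\nu_1=3/4$, $\nu_2=2/3$ and $s_0^2=\nu_2-\nu_1^2=5/48$. Let $p_1,p_2$ be the quadratic polynomials with $\int_0^1z^jp_l(z)dz=1\{j=l\}$ for $j=0,1,2$.

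Take functions $v>0$, $\vartheta$ and $m$ on $(0,1]$ with $|\vartheta|\le\epsilon_0$ and $1\le m\le1+\epsilon_0$. For $V$ uniform on $(0,1)$, let $\Pi_x$ be the law of
$$m(x)\big(1-\epsilon_0(xV)^{1/\alpha}\big).\tag{8}$$
Let $X$ be uniform. Given $X=x$, draw $Z$ from $\Pi_x$ with probability $1/2$. Otherwise draw it from the density $1+\beta_1p_1+\beta_2p_2$ on $[0,1]$, where
$$\beta_l=2\nu_l(1+\vartheta(x))^{l/2}-\frac1{l+1}-\int z^l\,\Pi_x(dz).$$
Since $2\nu_l=1+1/(l+1)$, $|\beta_l|$ is at most an absolute multiple of $\epsilon_0$. We fix an absolute $\epsilon_0\le1/10$ for which this density lies in $[1/2,3/2]$. By construction,
$$E(Z^l|X=x)=\nu_l(1+\vartheta(x))^{l/2},\qquad l=1,2.$$

Define
$$Y=\frac{\sqrt{v(X)}\,Z}{s_0},\qquad\Gamma=\sup_x\frac{m(x)}{\sqrt{1+\vartheta(x)}},\qquad R=\frac Z{\Gamma\sqrt{1+\vartheta(X)}}.$$
Then A1, A2.1 and A2.2 hold, with
$$\sigma^2=v(1+\vartheta),\qquad\mu_R=\frac{\nu_1}\Gamma,\qquad\sigma_R=\frac{s_0}\Gamma>\frac14,\qquad\rho=\frac{\Gamma\sigma}{s_0}.\tag{9}$$

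To verify A4, put $\Delta(x)=1-m(x)/(\Gamma\sqrt{1+\vartheta(x)})$. If $\Delta(x)\le t/2$, then (8) gives
$$P(R\ge1-t|X=x)\ge\tfrac12\min\{1,t^\alpha/x\}.$$
Consider the following condition.

**(T)** For each $t\in(0,1]$ there is $y\ge t^\alpha$ such that $\{x\le2y:\Delta(x)\le t/2\}$ has measure at least $y/12$.

Under (T), $P(R\ge1-t)\ge\frac12\cdot\frac y{12}\cdot\frac{t^\alpha}{2y}=t^\alpha/48$, so A4 holds.

Finally, let $f_x$ be the conditional density of $Z$ when $\vartheta(x)=0$. It is at least $1/4$ on $[0,1]$. The likelihood ratio of a value $\vartheta$ against zero is $1+\eta_x(Z;\vartheta)$, where
$$\eta_x(z;\vartheta)=\frac{1\{0\le z\le1\}}{f_x(z)}\sum_{l=1}^2\nu_l\big((1+\vartheta)^{l/2}-1\big)p_l(z).\tag{10}$$
For complex $|\vartheta|\le1/2$, this function is analytic in $\vartheta$, has mean zero under $f_x$, and is bounded by $C|\vartheta|$. Below, $\gamma\le1/4$ is a small positive constant.

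*Step 2: part a) in Case II.* Put $a=r^\alpha$, $v(x)=2\underline B(x+a)$ and $m=1$. We compare
$$\vartheta=0\qquad\text{with}\qquad\vartheta(x)=-\frac{\gamma ra}{x+a}.$$
Both variance functions are linear and satisfy A2.3 and A3. The two values of $\Gamma$ are $1$ and $(1-\gamma r)^{-1/2}$.

For the first process, $\Delta=0$. For the second,
$$\Delta(x)\le\frac{\vartheta(x)+\gamma r}{1+\vartheta(x)}\le\frac r2\min\{1,x/a\}.$$
Since $\alpha\ge1$, this is at most $t/2$ on $(0,t^\alpha]$. Thus (T) holds with $y=t^\alpha$.

By (10), the chi-square divergence for one observation is at most
$$C\int\vartheta^2\le C\gamma^2r^2a=C\gamma^2/n.$$
The two samples are therefore within total variation $1/3$ when $\gamma$ is small. At a fixed $x$ we have $\vartheta(x)=o(r)$, so by (9) the two values of $\tau$ differ by at least $cr$. The testing inequality gives a).

*Step 3: two priors for Case I.* Put
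$$W=\gamma w,\qquad d=\lceil2\ln n\rceil,\qquad\delta=W\sinh^2(1/d).$$
Then $\gamma r/5\le\delta\le\gamma r$. Let $y_j=W(1-\cos(j\pi/d))/2$ for $j=0,\dots,d$. Lagrange interpolation gives weights $c_j$, of sign $(-1)^j$, such that
$$Q(-\delta)=\sum_jc_jQ(y_j)$$
for every polynomial $Q$ of degree at most $d$. The choices $Q=1$ and $Q(y)=T_d(1-2y/W)$ give $\sum c_j=1$ and $\sum|c_j|=\cosh2$. Hence the even weights add to $\cosh^21$.

Let $G_0$ put mass $c_j/\cosh^21$ at each $y_j$ with $j$ even. Let $G_1$ put mass $|c_j|/\cosh^21$ at each $y_j$ with $j$ odd, and mass $1/\cosh^21>0.4$ at $-\delta$. These are probability measures with the same first $d$ moments.

*Step 4: perturbing one block.* Put $v(x)=2\underline Bx^\kappa$ and $a=r^\alpha$. Divide $(a,2a]$ into $N=\lfloor a(wa^\kappa)^{-1/2}\rfloor$ cells of length $\ell$. In Case I we have $N\to\infty$, $N\le n$, and
$$wa^\kappa\le\ell^2\le4wa^\kappa,\qquad\ln n\le n\ell w^2\le2\ln n.\tag{11}$$
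Fix a smooth function $\phi$ with values in $[0,1]$, supported on $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. On the cell $J$ with left endpoint $x_J$, set
$$\vartheta(x)=\theta_J\,\phi\big((x-x_J)/\ell\big),\qquad|\theta_J|\le W.$$
Since $\ell\le a$, we have $|(v\vartheta)''|\le Ca^\kappa W/\ell^2\le C\gamma$. For small $\gamma$, A2.3 and A3 therefore hold on the block.

Also, $|x\vartheta'(x)|\le C(wa^{2-\kappa})^{1/2}\to0$ when $\kappa\le2$, so $\sigma$ is then increasing. If $\kappa=1$ and $\gamma$ is small, then $2\sigma^2(\sigma^2)''\le((\sigma^2)')^2$, so $\sigma$ is concave.

We say that the vector $(\theta_J)$ has *type 0* if all its entries lie in $[0,W]$. It has *type 1* if all its entries lie in $[-\delta,W]$ and at least a third of them equal $-\delta$. Independent draws from $G_\omega$ have type $\omega$ with probability tending to one. For type $\omega$, the minimum of $\vartheta$ on the block is $-\omega\delta$, and it is attained on a set $A$ of measure at least $a/12$.

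Fix $m$, and fix $\vartheta$ outside the block. We claim that the mixtures generated by $G_0^N$ and $G_1^N$ are within total variation $o(1)$, uniformly in these choices.

Condition on the inputs. Except with probability $Ne^{-n\ell/3}=o(1)$, every cell contains at most $2n\ell$ of them. Let $L_J(\theta)=\sum_jL_{J,j}\theta^j$ be the likelihood ratio of the outputs in cell $J$ against $\theta_J=0$. For complex $|\theta|=4W$ and small $\gamma$, (10) and (11) give
$$E|L_J(\theta)|^2\le(1+CW^2)^{2n\ell}\le\exp(C\gamma^2\ln n)\le n^2.$$
By Cauchy's formula, $\|L_{J,j}\|_2\le n(4W)^{-j}$. Since the first $d$ moments of the priors agree,
$$\Big\|\int L_J\,d(G_0-G_1)\Big\|_1\le2n\sum_{j>d}4^{-j}\le n^{1-2\ln4}=o(1/n).$$
Given the inputs, the mixtures are products over cells. Adding this bound over the $N\le n$ cells proves the claim.

Conditioning each prior on its type changes the distance by $o(1)$. Suppose that $\tau$ depends on $(\theta_J)$ only through the type, and that its two values differ by at least $c\delta$. The testing inequality then yields a vector of one of the two types for which
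$$P(|\hat\tau_n-\tau|\ge c\delta/2)\ge1/2-o(1).\tag{12}$$

*Step 5: part a) in Case I.* Take $m=1$, and $\vartheta=0$ outside the block. For type $\omega$ we have $\Gamma=(1-\omega\delta)^{-1/2}$, so (12) applies by (9). Moreover, $\Delta=0$ on $A$, and $\Delta\le\delta\le r/2$ on $(1/2,1]$. Hence (T) holds, with $y=a$ for $t\le r$ and $y=1$ for $t>r$.

*Step 6: part b).* Choose sample sizes $n_1<n_2<\cdots$, and write $r_{(k)}$, $a_{(k)}$ and $\delta_{(k)}$ for the corresponding quantities. We require $n_1$ to be large, and
$$2a_{(k+1)}\le\min\{a_{(k)},n_k^{-2}\},\qquad\delta_{(k+1)}\le\delta_{(k)}/(k+1).$$
Start from $m=1$, $\vartheta=0$ and $\Gamma_0=1$. At stage $k$, alter the process only on $(a_{(k)},2a_{(k)}]$. There, set $m=\Gamma_{k-1}$ and insert a perturbation from Step 4. If its type is $\omega_k$, the new value of $\Gamma$ is
$$\Gamma_k=\Gamma_{k-1}(1-\omega_k\delta_{(k)})^{-1/2}.$$
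Choose the perturbation so that (12) holds at $n=n_k$. Call the resulting process $P_k$, and its set of minima in the new block $A_k$. For large $n_1$, all $\Gamma_k$ are at most $1+\epsilon_0$.

Let $P$ contain all the perturbations. The blocks are disjoint and accumulate only at zero, so A2.3 and A3 hold. For $P$ we have $\Gamma=\lim\Gamma_k$, and for $k\ge0$,
$$1-\Gamma_k/\Gamma\le\sum_{j>k}\delta_{(j)}\le2\delta_{(k+1)}\le r_{(k+1)}/2.\tag{13}$$
For $k\ge1$, the left side is the value of $\Delta$ on $A_k$. For $k=0$, it is the value on $(1/2,1]$. Thus (T) holds, with $y=a_{(k)}$ when $r_{(k+1)}\le t\le r_{(k)}$ and $y=1$ when $t\ge r_{(1)}$. Hence $P\in\mathcal P(\kappa,\alpha)$.

The processes $P$ and $P_k$ have the same law of $Y$ given $X=x$ for $x>n_k^{-2}$. Their samples of size $n_k$ are therefore within total variation $1/n_k$. By (9) and (13), their values of $\tau$ differ by $o(\delta_{(k)})$. Part b) now follows from (12).

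*Step 7: part c).* Replace $(xV)^{1/\alpha}$ by $V$ in (8). The density of $(X,R)$ is then bounded by an absolute constant, and $P(R\ge1-t|X=x)\ge t/2$ whenever $\Delta(x)\le t/2$. Condition (T) gives $P(R\ge1-t)\ge t^{\alpha+1}/24$. All other steps are unchanged. ∎

### Proof of Corollary 1

Apply Theorem 1 b) with $\kappa\ge2$ so large that $2/(5+\kappa\alpha)<\epsilon$. Extend $\sigma^2$ beyond one as a bounded positive function with bounded second derivative. The statement about $\max_iR_i$ follows from A4. ∎

### An auxiliary lemma

The three Poisson sizes add to at most $n$ with probability tending to one. We may therefore analyze the estimator as if $\chi_1,\chi_2,\chi_3$ were independent Poisson samples. Their restrictions to disjoint cells are then independent, and so are the $d$ subsamples of $\chi_3$.

**Lemma 3.** *Assume A1, and compute $\mathcal L=\mathcal L_J[V]$ from a Poisson sample of mean size $n'$. On $J$, suppose that $|V|\le B_V$, $E(V|X)=\xi(X)$ and $|\xi''|\le B_\xi$. Put $\nu=n'|J|$. For $x\in J$ and $0<s\le1$,*
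$$|E\mathcal L(x)-\xi(x)|\le3B_\xi|J|^2+2|\xi(x)|e^{-c\nu},\qquad E\mathcal L(x)^2\le C\Big(\sup_J\xi^2+\frac{B_V^2}\nu\Big),$$
$$P\Big(\sup_J|\mathcal L-\xi|>3B_\xi|J|^2+B_Vs\Big)\le6e^{-c\nu s^2}.$$

*Proof.* The counts $n_1,n_2$ in the two outer thirds are Poisson with means at least $\underline B_g\nu/3$. One of them is zero with probability at most $2e^{-c\nu}$.

Otherwise $\mathcal L(x)=(1-t)\bar V_1+t\bar V_2$, where $t=(x-\bar X_1)/(\bar X_2-\bar X_1)$ and $|t|,|1-t|\le3$. This rule reproduces linear functions, so Taylor's formula bounds its conditional bias by $3B_\xi|J|^2$. Its conditional mean is at most $6\sup_J|\xi|$ in absolute value, and its conditional variance is at most $9B_V^2(1/n_1+1/n_2)$. Since $E(n_j^{-1};n_j\ge1)\le2/En_j$, the first two bounds follow.

For the third, each $n_j$ is at least half its mean except with probability $e^{-c\nu}$. Given the inputs, apply Hoeffding's inequality to each $\bar V_j$ with deviation $B_Vs/6$. ∎

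### Proof of Lemma 1

By the definition of $N_k$,
$$\ell_k\le\min\{a_k,(w_ka_k^\kappa)^{1/2}\}\le2\ell_k.\tag{14}$$
The minimum grows by a factor of at least $2^{9/20}$ from one block to the next. At $k=0$ it has order $(wr^{\kappa\alpha})^{1/2}$ in Case I and order $r^\alpha$ in Case II. It follows from (2) that
$$n\ell_kw_k^2\ge c\,2^{k/4}\ln n\ \text{ in Case I},\qquad n\ell_kw_k^2\ge c\,2^{k/4}\ \text{ in Case II}.\tag{15}$$
In particular, $N_k\le1/\ell_k\le n$.

If $\kappa\ge2$, then $N_k\ge w^{-1/2}$. If $\kappa=1$ and $\alpha<1$, then $N_k\ge(a_0/w)^{1/2}\ge cr^{(\alpha-1)/2}/\ln n$. This proves the existence of $\varepsilon$. In Case II, $N_k\le1+(a_k/w_k)^{1/2}\le C2^k$.

We next show that
$$\sup_Jq\le C\inf_Jq\quad\text{for every cell }J,\tag{16}$$
using the argument behind Glaeser's (1963) inequality. For $x\le1/2$, put $s=\frac12\min\{x,x^{\kappa/2}\}$. Then
$$0<q(x\pm s)\le q(x)\pm sq'(x)+Cs^2,$$
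and $s^2\le Cq(x)$ by A3. Therefore $|q'(x)|/q(x)\le C/\min\{x,x^{\kappa/2}\}$. The same bound holds for $x>1/2$, where $q\ge c$ and $|q'|\le C$. Integrating over a cell and using (14) gives (16).

Now apply Lemma 3 to $V=Y^2$ on a cell $J\subset I_k$. By (14), (16) and A3, we have $B_V\le C\inf_Jq$ and $B_\xi\ell_k^2\le Cw_k\inf_Jq$. Take $s$ to be a small multiple of $Hw_k$. For every sufficiently large fixed $H$,
$$P\Big(\sup_J|\tilde q/q-1|>Hw_k/2\Big)\le6\exp(-cH^2n\ell_kw_k^2).$$
Since $Hw\to0$, we obtain
$$P(\mathcal E_H^c)\le6\sum_kN_k\exp(-cH^2n\ell_kw_k^2).$$
In Case I this tends to zero for large $H$, by (15) and $N_k\le n$. In Case II it is at most $C\sum_k2^k\exp(-cH^22^{k/4})$, which tends to zero as $H\to\infty$. ∎

### Proof of Lemma 2

Apply Lemma 3 to $V=Y^2-\tilde q(X)$ on $J_j(x)$. Here $\xi=q-\tilde q$, and $\xi''=q''$ because $\tilde q$ is linear on the cell. By $\mathcal E_H$, A3, (14) and (16),
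$$B_V\le C\tilde q(x),\qquad\sup|\xi|\le Cw_k\tilde q(x),\qquad B_\xi|J_j(x)|^2\le C4^{-j}w_k\tilde q(x).$$
Since $d\le\ln n$ and $2^j\le1/w$, (15) gives
$$\nu=\frac{n2^{-j}\ell_k}{4d}\ge c\,2^{-j}w_k^{-2}\ge c\,2^j.$$
Hence, for $0\le j\le M$,
$$|E\hat q_{l,j}(x)-q(x)|\le C4^{-j}w_k\tilde q(x),\qquad\|\hat q_{l,j}(x)-\tilde q(x)\|_2\le C2^{j/2}w_k\tilde q(x).\tag{17}$$
These bounds also hold for $j=-1$, and their constants do not depend on $d$ or $M$.

The subsamples are identically distributed, so $\bar\psi(z)=E\hat\psi_l(z)$ does not depend on $l$. Summing geometric series in (17), and using $|y^2/\tilde q(x)-u|\le3b_k$, we obtain
$$\sup_{|z|\le2}|\bar\psi(z)|\le C,\qquad|\bar\psi(1)-\psi|\le C4^{-M},\qquad\sup_{|z|=1/2}\|\hat\psi_l(z)\|_2\le C.$$

The factors in (5) are independent. Therefore $EF(z)=T_d(\bar\psi(z))$, which is bounded by $C^d$ on $|z|\le2$. By Cauchy's formula, its coefficient of $z^j$ is at most $C^d2^{-j}$ in absolute value. Adding over $j>M$ gives
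$$|E\hat T-T_d(\bar\psi(1))|\le C^d2^{-M}.$$
Since $|T_d'|\le C^d$ on bounded intervals, we also have $|T_d(\bar\psi(1))-T_d(\psi)|\le C^d4^{-M}$. This proves the first claim.

Independence also gives $\|F(z)\|_2\le C^d$ on $|z|=1/2$. The coefficient of $z^j$ in $F$ thus has $L^2$ norm at most $C^d2^j$. Adding over $j\le M$ proves the second claim. ∎

### Proof of Theorem 2

Condition on $\chi_1$ and suppose that $\mathcal E_H$ holds. With $b_k=\bar\lambda Hw_k$,
$$|U_i-\lambda R_i^2|\le b_k\quad\text{whenever }X_i\in I_k.\tag{18}$$
By A4 and the choice of $a_0$,
$$P(X>a_0,\ R\ge1-r)\ge c_Rr^\alpha/2.$$
Since $\sum_{k\ge0}(k+1)^{-2}<2$, there is a block $k^*$ with
$$\pi^*:=P(X\in I_{k^*},\ R\ge1-r)\ge\frac{c_Rr^\alpha}{4(k^*+1)^2}.\tag{19}$$
We call the units in this event *anchoring units*. There are $O(\ln n)$ blocks, and $nr^\alpha\ge cw^{-2}$ by (15). Thus $n\pi^*\to\infty$, and $\chi_2$ contains an anchoring unit with probability tending to one. On that event, (18) gives
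$$\tilde\lambda_{k^*}\ge\lambda-2\bar\lambda r-b_{k^*},\qquad\tilde\lambda_k\le\lambda+b_k\ \text{ for all }k.\tag{20}$$
By Lemma 1, the estimator (3) therefore has error $O_p(w)$ in both cases. It remains to treat (6) in Case I.

*Variance of the test statistics.* By Lemma 2 and (7), each unit counted in $S_k(u)$ satisfies
$$|E\hat T-T_d(\psi)|\le1,\qquad E\hat T^2\le8^M\le n^{3\varepsilon/4},$$
where expectations are over $\chi_3$. Condition on $\chi_2$ and apply Minkowski's inequality. The sum over one cell then has second moment at most $n^{3\varepsilon/4}$ times the expected squared count of the cell, and hence at most $C(n\ell_k)^2n^{3\varepsilon/4}$. Different cells contribute independently, so
$$V(S_k(u))\le Cn^{3\varepsilon/4}/N_k\le Cn^{-\varepsilon/4}.\tag{21}$$
Every counted unit also satisfies $|Y^2-uq(X)|/\tilde q(X)\le3b_k+\bar\lambda Hw_k=4b_k$. Hence $\psi\in[0,2]$ and $T_d(\psi)\ge-1$.

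*The estimator does not exceed $\lambda$.* Let $u\ge\lambda$. Every counted unit then has $\psi\in[0,1]$, so $ES_k(u)\le2\bar B_g$. If $u>\lambda+4b_k$, then by (18) no unit is counted. This leaves $O(\ln^2n)$ grid points in each of $O(\ln n)$ blocks. By (21) and Chebyshev's inequality, with probability tending to one none of them has $S_k(u)>3\bar B_g$. Together with (20), this gives $\hat\lambda\le\lambda$.

*The estimator is at least $\lambda-Cr$.* Write $k=k^*$. For a constant $D$ to be chosen, take a grid point $u$ with
$$(D+2\bar\lambda)r\le\lambda-u\le(D+2\bar\lambda+1)r.$$
If $\lambda-u>2b_k$, then (20) already gives $\tilde\lambda_k-b_k\ge\lambda-(D+4\bar\lambda+1)r$.

Otherwise, every anchoring unit satisfies $Dr\le\lambda R^2-u\le2b_k$, and by (18) it is counted in $S_k(u)$. Since $q/\tilde q\ge1/2$, it has $\psi\ge1+s$, where $s=Dr/(8b_k)\le1/4$. Recall that $d\ge c\ln n$ and $b_k=\bar\lambda H2^{-k/10}r\ln^2n$. For such a unit,
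$$T_d(\psi)\ge\tfrac12(1+\sqrt s)^d\ge\tfrac12\,2^{d\sqrt s}\ge\tfrac12\exp\big(c\sqrt D\,2^{k/20}\big).$$
By (19), $\pi^*/a_k\ge c2^{-k}(k+1)^{-2}$. Therefore
$$ES_k(u)\ge c\,2^{-k}(k+1)^{-2}\exp\big(c\sqrt D\,2^{k/20}\big)-2\bar B_g,$$
where $c$ does not depend on $D$. We fix $D$ so large that the right side is at least $4\bar B_g$ for every $k\ge0$. By (21), $S_k(u)>3\bar B_g$ with probability tending to one, and then $\lambda_k^*\ge u$.

*Conclusion.* We have shown that $\hat\lambda-\lambda=O_p(r)$ uniformly in both cases. A block that meets $G$ or $(1/2,1]$ has $2^k\ge c/a_0$, so $w_k\le Cwa_0^{1/10}=o(r)$. Hence $\hat\rho/\rho-1=O_p(r)$ uniformly on these sets. Since $\rho$ is bounded, the claim for the frontier follows.

Among the units with $X_i>1/2$, the values $Y_i/\hat\rho(X_i)$ are uniformly within $O_p(r)$ of $R_i$. By A2.2, the sample mean and standard deviation of these $R_i$ are within $O_p(n^{-1/2})$ of $\mu_R$ and $\sigma_R$. Since $n^{-1/2}=o(r)$, the proof is complete. ∎

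### Proof of Theorem 3

Write $g=g_n$ and $Z_i=X_i/g$, so that $Y_i/g^{\kappa/2}=Z_i^{\kappa/2}R_i/\sigma_R$. For bounded $f$ with bounded support,
$$\frac1{ng}\sum_if(Z_i,R_i)\xrightarrow{p}\int_0^\infty Ef(z,R)\,dz,\tag{22}$$
because the variance is $O(1/(ng))$. By finite approximation, the convergence is uniform over bounded equicontinuous families with a common bounded support. It is also uniform over their products with indicators of intervals.

a) By (22), the first-stage fit at $gz$, divided by $g^{\kappa/2}$, converges uniformly on compact subsets of $[1,\infty)$ to
$$\bar m(z)=\frac{\mu_R}{\sigma_R}\int K(s)(z+s)^{\kappa/2}ds=\frac{\mu_R}{\sigma_R}z^{\kappa/2}\big(1+O(z^{-2})\big).$$
Consider the second stage at $x=gz$, for $z\in[z_0,z_0+1]$, where $z_0\ge2$ is a large constant. Put $s_i=Z_i-z$ and $e_i^*=e_i/\sigma^2(gz)$. Up to a uniform $o_p(1)$ term, the $e_i^*$ with $|s_i|\le1$ equal
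$$z^{-\kappa}\big(Z_i^{\kappa/2}R_i/\sigma_R-\bar m(Z_i)\big)^2.$$
These variables are bounded by a constant $C_0$ that does not depend on $z_0$. Their conditional mean at $s_i=s$ is
$$v_z(s)=(1+s/z)^\kappa\big(1+O(z^{-4})\big).$$

Define
$$A_n(t)=\frac1{ng}\sum_iK(s_i)e_i^*e^{ts_i},\qquad B_n(t)=\frac1{ng}\sum_iK(s_i)e^{2ts_i}.$$
Minimizing first over $\theta_1$ shows that
$$\hat\sigma_e^2(gz;g)/\sigma^2(gz)=A_n(\hat t)/B_n(\hat t),$$
where $\hat t$ maximizes $A_n/\sqrt{B_n}$.

We first confine $\hat t$ to a bounded interval. Choose $s'<s''$ with $C_0(\int_{s'}^1K)^{1/2}\le1/4$ and $\int_{s''}^1K>0$. Split $A_n$ at $s'$. Apply the Cauchy–Schwarz inequality to the upper part, and for the lower part bound $B_n$ below by its terms with $s_i>s''$. Uniformly in $t>0$,
$$A_n(t)/\sqrt{B_n(t)}\le\tfrac14+Ce^{-t(s''-s')}+o_p(1).$$
A symmetric bound holds for $t<0$. At $t=0$, the limit of the criterion exceeds $3/4$ when $z_0$ is large. So with probability tending to one, a maximizer exists and all maximizers lie in an interval $[-T,T]$ that does not depend on $z_0$.

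On this interval, $A_n$ and $B_n$ converge uniformly in $(z,t)$ to $\int Kv_ze^{ts}ds$ and $\int Ke^{2ts}ds$. As $z\to\infty$, $v_z\to1$ uniformly. For $v=1$, the Cauchy–Schwarz inequality shows that $t=0$ is the unique maximizer. Every minimizer $\theta=(\theta_1,t)$ of the limiting problem therefore tends to zero as $z\to\infty$, and solves
$$\Phi_z(\theta):=\int K(s)\big(v_z(s)-e^{\theta_1+ts}\big)e^{\theta_1+ts}\,(1,s)'\,ds=0.$$

For $\theta$ near zero and $z$ large, the Jacobian of $\Phi_z$ is close to $-\mathrm{diag}(1,\sigma_K^2)$. Hence $|\theta-\theta^*|\le C|\Phi_z(\theta^*)|$ for every $\theta^*$ near zero. Take
$$\theta^*=\Big(-\frac{\kappa\sigma_K^2}{2z^2},\ \frac\kappa z\Big).$$
Then
$$v_z(s)-e^{\theta_1^*+t^*s}=-\frac\kappa{2z^2}(s^2-\sigma_K^2)+O(z^{-3}).$$
By the symmetry of $K$, $\Phi_z(\theta^*)=O(z^{-3})$. It follows that
$$\theta_1=-\frac{\kappa\sigma_K^2}{2z^2}+O(z^{-3}).$$

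Fix $z_0$ so large that $\theta_1$ is negative and bounded away from zero on $[z_0,z_0+1]$. By uniform convergence and compactness, there is $\eta>0$ with
$$\sup_{z_0\le z\le z_0+1}\frac{\hat\sigma_e(gz;g)}{\sigma(gz)}\le\frac1{1+2\eta}+o_p(1).$$
The number of units with $Z_i\in[z_0,z_0+1]$ tends to infinity in probability, so their largest efficiency tends to one. Consequently,
$$\frac{\sigma_R}{s_R}=\max_i\frac{R_i\,\sigma(X_i)}{\hat\sigma_e(X_i;g)}\ge1+2\eta-o_p(1).$$
At a fixed $x\in(0,1)$, the same argument applies with $s_i=(X_i-x)/h_n$ and limit $v=1$. It gives $\hat\sigma_e(x;h_n)/\sigma(x)\xrightarrow{p}1$, which proves a).

b) If $\kappa=2$, the regression function is linear. By (22), the rescaled first-stage fit converges to $\mu_Rz/\sigma_R$ uniformly on $[0,2]$. The local linear variance estimate at $gz$, divided by $g^2$, then converges uniformly on $[0,1]$ to a continuous function of $z$.

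The value of this function at zero is the intercept in the $K$-weighted regression of $s^2$ on $s$ over $[0,1]$. With $k_j=\int_0^1s^jK(s)ds$, that intercept is
$$\frac{k_2^2-k_1k_3}{k_0k_2-k_1^2},$$
which is negative by the Cauchy–Schwarz inequality. The limit is therefore negative on some interval $[0,z_1]$. Since $ng\to\infty$, this interval contains some $Z_i$ with probability tending to one. ∎
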